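# Hidden Convexity of Retrained Models under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset that is kept for an unknown covariate shift will later be trained with unknown instance weights. Existing guarantees enclose the resulting models in a ball, which gives only a sufficient condition for a prediction to survive. We ask what shape the retrained models actually form. For $L_2$-regularized logistic regression with weights in a Euclidean ball, we prove that they generate a convex cone whenever the relative radius of the ball is below a critical value. This value is $\Theta(\lambda^{9/4}\log^{3/2}(1/\lambda))$ for regularization parameter $\lambda$, uniformly over the number of instances, the dimension and the kernel. Below it, one can decide in polynomial time whether some shift flips a prediction, even at exponentially small margins. At radius $\lambda^{9/4-\kappa}$ the same problem is NP-hard, for every small $\kappa>0$. If only inverse-polynomial margins must be resolved, the critical exponent is $2$ instead. For the support vector machine the critical radius is zero, and the problem is NP-hard at any inverse-polynomial radius.

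## 1 Introduction

Covariate shift is usually corrected by retraining with importance weights. When the deployment environment is not known in advance, neither are the weights. A stored training set, and in particular a coreset, then determines a whole family of future models. Judging the coreset requires knowing which predictions are shared by all of them.

Tanaka et al. (2025) study this situation as distributionally robust coreset selection (DRCS). They let the weights range over a Euclidean ball and use the duality gap to enclose all retrained models in a ball of parameters. A validation instance is certified if every parameter in that ball classifies it correctly. When this test fails, it does not tell us whether any shift really causes an error.

In this paper, we ask whether the enclosure is needed: **is the family of retrained classifiers already convex?** The map from weights to models is nonlinear and can be arbitrarily ill-conditioned, so one might expect the answer to depend on the data. For logistic regression, we find a radius depending only on the regularization parameter below which the answer is always yes. We determine this radius up to a constant factor, and show that its exponent also separates polynomial time from NP-hardness.

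The basic idea is to run training backwards. The weights are an explicit function of the dual variables, and the model is a linear function of them. Linear maps preserve convexity, so the conditioning of the features plays no role. What remains is the curvature of the explicit map, which can be controlled because the second and third derivatives of the logistic loss are dominated by its first.

### 1.1 Contribution

- We determine the critical radius for convexity of the cone of retrained logistic models (Theorem 3.1).
- We give an exact polynomial-time certificate below this radius (Theorem 3.2). To our knowledge, it is the first such certificate for reweighted logistic regression in unrestricted dimension.
- We prove that the exponents of the tractable range are optimal unless P = NP (Theorem 3.3), and that the hinge loss has no comparable range (Theorem 3.4).

## 2 Problem Settings

### 2.1 Preliminaries and Notations

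Fix a coreset of $m$ labeled instances with feature map $\phi$, and put $z_i=y_i\phi(x_i)$. We write $|\cdot|$ for the Euclidean norm in feature space and assume $|z_i|\le1$. For $f\in\mathbb R^m$, let $\mathbb Ef=\frac1m\sum_if_i$ and $\|f\|=(\mathbb Ef^2)^{1/2}$. Products of such vectors are taken elementwise. We write $\sigma(t)=1/(1+e^{-t})$.

In DRCS, the weights $w\ge0$ satisfy $\sum_i(w_i-1)^2\le S^2$, and the loss is divided by the total weight of the coreset. Hence only $u=w/\mathbb Ew$ matters, and the retrained model is

$$
\beta(u)=\operatorname*{arg\,min}_\beta P_u(\beta),\qquad P_u(\beta)=\mathbb E\big[u\,\ell(z^\top\beta)\big]+\frac\lambda2|\beta|^2 .
$$

We take $0<\lambda\le1$. Unless stated otherwise, $\ell(t)=\log(1+e^{-t})$.

If $\mathbb Eu=1$, then $\min_{c>0}\|cu-1\|^2=\|u-1\|^2/(1+\|u-1\|^2)$. For $S^2<m$, the possible vectors $u$ therefore form exactly the set

$$
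\mathcal U_\varepsilon=\{u\ge0:\ \mathbb Eu=1,\ \|u-1\|\le\varepsilon\},\qquad \varepsilon^2=\frac{S^2}{m-S^2}.
$$

We call $\varepsilon$ the *relative radius*. Its square is the allowed $\chi^2$-divergence from the uniform weights.

### 2.2 The Cone of Retrained Models and the Flip Problem

Positive multiples of $\beta$ define the same classifier. The family of retrained classifiers is thus the cone

$$
\mathcal C_\varepsilon=\{c\,\beta(u):\ c\ge0,\ u\in\mathcal U_\varepsilon\}.
$$

**Definition 2.1.** The *critical radius* $\varepsilon^*(\lambda)$ is the supremum of all $\varepsilon_0$ such that $\mathcal C_\varepsilon$ is convex for every $\varepsilon\le\varepsilon_0$ and every coreset, of any size and dimension.

For validation vectors $z'_j=y'_j\phi(x'_j)$, $j=1,\dots,p$, with $|z_j'|\le1$, define

$$
\Gamma=\min_{u\in\mathcal U_\varepsilon}\ \max_{j}\ z_j'^{\top}\beta(u).
$$

Then $\Gamma<0$ means that a single shift makes all $p$ margins negative. For $p=1$, $\Gamma>0$ means that the margin is positive after every shift.

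**Definition 2.2.** The input of FLIP consists of rational vectors $z_i,z'_j$ and rational numbers $\lambda,\varepsilon^2,\eta\in(0,1]$. The task is to distinguish $\Gamma\le-\eta$ from $\Gamma\ge\eta$. *Polynomial time* means polynomial in $1/\lambda$ and in the binary length of the input, and hence in $\log(1/\eta)$.

We use the word "exact" in this sense.

### 2.3 A Working Example: Two Orthonormal Instances

Let $z_1=e_1$ and $z_2=e_2$. Stationarity gives $u_i=2\lambda\beta_i(1+e^{\beta_i})$. Since $u_1+u_2=2$, the retrained models form an arc of the strictly curved set

$$\beta_1(1+e^{\beta_1})+\beta_2(1+e^{\beta_2})=1/\lambda .$$

This arc is not convex for any $\varepsilon>0$, although the cone over it is. The question must therefore be asked about the cone.

## 3 Proposed Exact Certification Method

### 3.1 Critical Radius for Convexity

#### 3.1.1 Main Theorem

**Theorem 3.1.** *There are absolute constants $K_1,K_2>0$ with the following properties.*

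*(a) The cone $\mathcal C_\varepsilon$ is convex for every coreset whenever*

$$\varepsilon\le\varepsilon_1(\lambda):=\lambda^{9/4}\max\{1/9,\ K_1\log^{3/2}(1/\lambda)\}.$$

*(b) For every sufficiently small $\lambda$, there is a coreset with three features whose cone is nonconvex whenever*

$$K_2\lambda^{9/4}\log^{3/2}(1/\lambda)\le\varepsilon\le\lambda^{3/2}.$$

*Consequently, $\varepsilon^*(\lambda)=\Theta\big(\lambda^{9/4}\log^{3/2}(1/\lambda)\big)$ as $\lambda\to0$.*

Part (a) allows $S$ to grow like $\sqrt m$. Under the assumption $S\le1$ of Tanaka et al., it covers every coreset with $m\ge1+81\lambda^{-9/2}$. Proposition B.2 gives a larger radius for well-conditioned data.

#### 3.1.2 Proof Sketch

The complete proof is in Appendices B and C. Its steps are as follows.

1. First, introduce the dual variables $\alpha_i=u_i\sigma(-z_i^\top\beta)$. Then $\beta=\mathbb E[\alpha z]/\lambda$ and $u_i=\alpha_i(1+e^{z_i^\top\beta})$.
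2. Second, show that each ray of nonnegative dual vectors contains exactly one point with $\mathbb Eu=1$. This defines a map $\Psi$ from the simplex of dual directions to the simplex of weights.
3. Third, differentiate $\|\Psi-1\|^2$ twice along a segment. At a critical point, the result is positive if an error term is smaller than one. Then no segment has an interior maximum, and convexity follows.
4. Fourth, bound the error term. Margins move at speed at most $1/\lambda$, which contributes $\lambda^{-2}$. Renormalizing the weights contributes the square root of the largest margin, which is $O(\lambda^{-1/4})$. A finer estimate gains the logarithm.
5. Finally, construct a coreset on which all these estimates are attained together.

### 3.2 Exact Certification Based on Convexity

**Theorem 3.2.** *FLIP is solvable in polynomial time on instances satisfying either*

$$
\text{(a)}\ \ \varepsilon\le\varepsilon_1(\lambda)\qquad\text{or}\qquad\text{(b)}\ \ \varepsilon\le\frac{\lambda^2}{7\sqrt{\log(30/(\lambda\eta))}} .
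$$

The algorithm minimizes a maximum of linear functions over the convex set $\Psi^{-1}(\mathcal U_\varepsilon)$. Testing membership in this set requires one scalar root and no retraining. Only inner products are used, so kernels are covered.

The validation error bound of Tanaka et al. is computed from a set of instances known to be correct under every shift. With $p=1$, Theorem 3.2 finds the largest such set, up to instances with $|\Gamma|<\eta$. With $p>1$, it also decides which errors can occur together.

### 3.3 Hardness beyond the Critical Radius

Neither exponent in Theorem 3.2 can be lowered unless P = NP.

**Theorem 3.3.** *Fix $\kappa\in(0,1/4]$. FLIP with $p=1$ and $S\le1$ is NP-hard under each of the following restrictions:*

*(a) $\varepsilon\le\lambda^{9/4-\kappa}$;*

*(b) $\varepsilon\le\lambda^{2-\kappa}$ and $\eta\ge\lambda^{O(1)}$.*

A small radius does not by itself make the problem easy, as the other model used by Tanaka et al. shows.

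**Theorem 3.4.** *Let $\ell(t)=\max\{0,1-t\}$, and fix a rational $\lambda\le1/16$. Then $\varepsilon^*(\lambda)=0$. For every fixed integer $D\ge1$, FLIP is NP-hard with $p=1$, $\varepsilon=m^{-D}$ and $\eta\ge m^{-O(D)}$.*

Tanaka et al. observe that instance sparsity favors the support vector machine when the duality gap is used. For exact certification the comparison is reversed. The hardness in Theorem 3.4 comes from instances entering and leaving the support.

## 4 Related Works and Limitations

### 4.1 Related Works

**Duality-Gap Certificates.** Parameter balls for uncertain weights are used for sample elimination by Hanada et al. (2024) and for coreset selection by Tanaka et al. (2025). Hanada et al. (2026) use a dual ball for feature selection. These methods apply to many losses and to radii beyond ours, but they give sufficient conditions only.

**Worst-Case Retraining.** Gupta and Rothenhäusler (2021) study the smallest Kullback–Leibler shift that changes the sign of a parameter. For one coefficient of a risk minimizer their problem is nonconvex, and they note that only local optima may be obtained. For least squares with a deletion budget, Moitra and Rohatgi (2022) give an exact $m^{O(d^3)}$-time algorithm in dimension $d$. They also rule out time $m^{o(d)}$ under the exponential time hypothesis. Our change of variables, weight times residual, appears in their approximation algorithm.

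Exact approaches to data poisoning use mixed-integer programming (Sosnin et al., 2026) or spatial branch-and-bound (Costa et al., 2026). Mohgaonkar et al. (2026) obtain exact polynomial-time certificates against label flips when the prediction is linear in the labels.

**Convex Images of Small Balls.** The idea that a smooth map sends a small ball to a convex set is due to Polyak (2001). His radius is proportional to the smallest singular value of a surjective derivative. The map $u\mapsto\beta(u)$ admits no uniform bound of this kind, and we instead estimate curvature in dual directions. Our passage from local to global convexity is an argument of Tietze–Nakajima type. The cubic form in our hardness proof is due to Nesterov (2003).

### 4.2 Limitations

The guaranteed radius is small under weak regularization, although Theorem 3.1(b) shows that this cannot be avoided. The convexity threshold is sharp up to constants, whereas the hardness thresholds leave a factor $\lambda^{-\kappa}$. Theorem 3.3(a) uses exponentially small margins, and Theorem 3.2(b) explains why.

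Our algorithm relies on the ellipsoid method, and we report no experiments. It evaluates a given coreset on a given set of validation instances. We do not claim a polynomial-time search over coresets, or over subsets of the validation set.

## 5 Conclusions

Below relative radius $\Theta(\lambda^{9/4}\log^{3/2}(1/\lambda))$, the logistic classifiers reachable under covariate shift form a convex cone, and their predictions can be certified exactly. Convexity can fail at a constant multiple of this radius, and certification becomes NP-hard at any polynomially larger one.

## A General lemmas

For differentiable convex losses, strong convexity gives

$$|\beta-\beta(u)|\le|\nabla P_u(\beta)|/\lambda.\tag{1}$$

**Lemma A.1** (a special case of Grötschel et al., 1988, Theorem 4.3.13). *Let a convex body $K$ be given by a rational inscribed ball, a rational outer radius and an oracle. For rational $a$ and $\zeta>0$, the oracle correctly asserts either $a\notin K$ or $\operatorname{dist}(a,K)\le\zeta$. Then the minimum over $K$ of a maximum of given rational affine functions can be computed to additive error $\eta$ in oracle time polynomial in the input length and $\log(1/\eta)$.*

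**Lemma A.2** (Nesterov, 2003). *Let a graph have at least one edge and clique number $\omega$. With one variable for each vertex and each edge, put $f(x)=\sum_{e=\{i,j\}}x_ix_jx_e$. Then*

$$\max_{|x|\le1}f(x)=f_\omega:=\sqrt{\tfrac2{27}(1-1/\omega)}.$$

*Proof.* Let the vertex variables have squared norm $a$. Optimizing the edge variables gives $\sqrt{1-a}\,(\sum_{\{i,j\}}x_i^2x_j^2)^{1/2}$. By Motzkin and Straus (1965), the maximum of this sum over edges is $a^2(1-1/\omega)/2$. Finally, $\max_{0\le a\le1}a^2(1-a)=4/27$. ∎

## B Proofs of Theorems 3.1(a) and 3.2

### B.1 Dual Directions

To cover Theorem 3.2(b), this appendix uses the loss $\log(1+e^{-t})-\nu t$ with $0\le\nu\le0.1$. The logistic loss is the case $\nu=0$. Put

$$r(t)=\sigma(-t)+\nu,\qquad q=-r'/r,\qquad \chi=1+tq .$$

Since $r'=-\sigma(t)\sigma(-t)$ and $\max_tt\sigma(-t)<0.28$, we have

$$0<r\le1.1,\qquad0\le q\le\sigma(t),\qquad|r''|\le|r'|,\qquad\chi\ge0.7 .$$

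For $\alpha\in\mathbb R^m$, define $\beta=\mathbb E[\alpha z]/\lambda$, $t_i=z_i^\top\beta$ and $U(\alpha)=\alpha/r(t)$. The functions $r,q,\chi$ are henceforth evaluated at $t$.

If $U(\alpha)=u\ge0$, then $\lambda\beta=\mathbb E[urz]$. Hence $\beta=\beta(u)$ and $\alpha=u\,r(z^\top\beta(u))$. Conversely, this $\alpha$ satisfies $U(\alpha)=u$. So $U$ is a bijection of the nonnegative orthant.

Let $\Sigma=\{a\ge0:\mathbb Ea=1\}$. Direct differentiation gives, for $a\in\Sigma$,

$$DU(\alpha)[\alpha]=U(\alpha)\chi,\qquad\partial_s\,\mathbb EU(sa)=\mathbb E[a\chi/r]\ge0.6 .\tag{2}$$

Thus there is a unique $s(a)>0$ with $\mathbb EU(s(a)a)=1$, and it depends smoothly on $a$. The map $\Psi(a)=U(s(a)a)$ is a homeomorphism of $\Sigma$, with inverse $u\mapsto\alpha/\mathbb E\alpha$.

Put $\mathcal A_\varepsilon=\Psi^{-1}(\mathcal U_\varepsilon)$. The cone $\mathcal C_\varepsilon$ is generated by the image of $\mathcal A_\varepsilon$ under the linear map $a\mapsto\mathbb E[az]$. It therefore suffices to prove that $\mathcal A_\varepsilon$ is convex.

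**Lemma B.1.** *Let $F=\|\Psi-1\|^2$. Suppose that along every nondegenerate segment in $\Sigma$, we have $\ddot F>0$ wherever $\dot F=0$ and $F\le\varepsilon_0^2$. Then $\mathcal A_\varepsilon$ is convex for all $\varepsilon<\varepsilon_0$.*

*Proof.* The set $\mathcal A_\varepsilon^2$ is connected, being homeomorphic to $\mathcal U_\varepsilon^2$. The pairs whose joining segment lies in $\mathcal A_\varepsilon$ form a nonempty closed subset of it.

This subset is also relatively open. For a nearby pair in $\mathcal A_\varepsilon^2$, uniform continuity gives $F<\varepsilon_0^2$ on its segment. A value above $\varepsilon^2$ would produce an interior maximum, where $\dot F=0$ and $\ddot F\le0$. The hypothesis excludes this. Hence the subset is all of $\mathcal A_\varepsilon^2$. ∎

### B.2 Curvature along a Segment

Let $a$ move at constant nonzero velocity in $\Sigma$. Put $\alpha=s(a)a$, $u=\Psi(a)$, $\delta=u-1$ and $\tau=\dot t$. Differentiating $\lambda\beta=\mathbb E[urz]$ gives

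$$H\dot\beta=\mathbb E[\dot u\,rz],\qquad H:=\lambda I+\mathbb E\big[u|r'|zz^\top\big].\tag{3}$$

If $\dot u=0$, then $\dot\beta=0$ and hence $\dot\alpha=0$. This is impossible, because $\dot\alpha=\dot sa+s\dot a$ and the vectors $a,\dot a$ are linearly independent. We rescale time so that $\|\dot u\|=1$ at the point under consideration.

Differentiating $U(\alpha)r(t)=\alpha$ twice along the straight line with direction $\dot\alpha$ gives

$$Q:=D^2U[\dot\alpha,\dot\alpha]=2q\,\dot u\,\tau-u\frac{r''}r\tau^2,\qquad|Q|\le2|\dot u\tau|+uq\tau^2.\tag{4}$$

We have $\ddot\alpha=\ddot sa+2\dot s\dot a=(2\dot s/s)\dot\alpha+c\,\alpha$ for some scalar $c$. By (2),

$$\ddot u=Q+(2\dot s/s)\,\dot u+c\,u\chi .$$

Let $R=\mathbb E[u\chi]\ge0.7$. Since $\mathbb E\dot u=\mathbb E\ddot u=0$, we get $c=-\mathbb EQ/R$. At a point where $\dot F=2\mathbb E[\delta\dot u]=0$, it follows that

$$\tfrac12\ddot F=1+\mathbb E[\delta\ddot u]=1+\mathbb E[(\delta-\mu)Q],\qquad\mu:=\mathbb E[\delta u\chi]/R .\tag{5}$$

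Suppose now that at this point $\|\delta\|\le\varepsilon_0$, $H\succeq\lambda_0I$ and $q_it_i\le M$ for all $i$. Here $0<\lambda_0\le1$, $M\ge0$ and $\varepsilon_0\sqrt{1+M}\le1/7$.

By (3), $|\tau_i|\le|\dot\beta|\le1.1/\lambda_0$. Also $\|u\|=(1+\|\delta\|^2)^{1/2}\le1.02$. So (4) gives

$$\|Q\|\le3.5/\lambda_0^2 .\tag{6}$$

By Cauchy–Schwarz and the identity $\mathbb E[u^2\chi]=R(1+\mu)$,

$$(\mu R)^2\le\mathbb E[\delta^2\chi]\,\mathbb E[u^2\chi]\le\varepsilon_0^2(1+M)\,R\,(1+\mu).$$

Put $\vartheta=\varepsilon_0\sqrt{(1+M)/R}\le0.2$. Then $\mu^2\le\vartheta^2(1+|\mu|)$, and therefore

$$|\mu|\le\vartheta+\vartheta^2\le1.2\,\varepsilon_0\sqrt{(1+M)/R}.\tag{7}$$

**Proposition B.2.** *Let $0<\lambda_0\le1$ and $M\ge0$. Suppose that $H\succeq\lambda_0I$ and $\max_iq_it_i\le M$ for every $u\in\mathcal U_{\varepsilon_0}$. If $\varepsilon_0\sqrt{1+M}\le\lambda_0^2/7$, then $\mathcal A_\varepsilon$ is convex for all $\varepsilon<\varepsilon_0$.*

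*Proof.* By (7),

$$\|\delta-\mu\|=(\|\delta\|^2+\mu^2)^{1/2}\le1.75\,\varepsilon_0\sqrt{1+M}\le\lambda_0^2/4 .$$

By (5) and (6), $\ddot F/2\ge1/8$. Apply Lemma B.1. ∎

### B.3 Proof of Theorem 3.1(a)

Let $\nu=0$. Stationarity gives $\lambda|\beta|^2=\mathbb E[u\,t\,\sigma(-t)]\le0.28$. We may thus take $\lambda_0=\lambda$ and $M=0.53\lambda^{-1/2}$. Since $7\sqrt{1.53}<9$, Proposition B.2 covers $\varepsilon\le\lambda^{9/4}/9$.

For the logarithmic gain, put $\Lambda=\log(1/\lambda)$ and $\varepsilon_0=2K_1\lambda^{9/4}\Lambda^{3/2}$ with $K_1\le1$. We may assume that $\lambda$ is below an absolute constant, since decreasing $K_1$ handles the other values. Then (6) and (7) apply.

*Speed of the model.* Let $V=\dot\beta^\top H\dot\beta$, so that $\tau_i^2\le V/\lambda$ and $\mathbb E[u|r'|\tau^2]\le V$. Since $\ell(t)\ge-t$ and $P_u(\beta)\le P_u(0)<1$, we have $\mathbb E[u1_{t<-\Lambda/2}]\le2/\Lambda$. For $t\ge-\Lambda/2$ we have $r^2=e^{-t}|r'|\le\lambda^{-1/2}|r'|$. By (3),

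$$
V^2=(\mathbb E[\dot u\,r\tau])^2\le\mathbb E[r^2\tau^2]\le\mathbb E[ur^2\tau^2]+\varepsilon_0\frac V\lambda\le\lambda^{-1/2}V+\Big(\frac2\Lambda+\varepsilon_0\Big)\frac V\lambda .
$$

Hence $V=O(1/(\lambda\Lambda))$.

*Mean of $Q$.* For $t\le\Lambda/2$ we have $q=(1+e^t)|r'|\le2\lambda^{-1/2}|r'|$. For $t>\Lambda/2$ we have $\chi\ge\Lambda/4$, so

$$\mathbb E[u1_{t>\Lambda/2}]\le\min\{1,4R/\Lambda\}\le2\sqrt{R/\Lambda}.$$

By (4),

$$\mathbb E|Q|\le\frac2\lambda+2\lambda^{-1/2}V+2\sqrt{R/\Lambda}\;\frac V\lambda=O\big(\sqrt R\,\lambda^{-2}\Lambda^{-3/2}\big).$$

Combining this with (6) and (7), the factor $\sqrt R$ cancels:

$$
|\mathbb E[(\delta-\mu)Q]|\le\varepsilon_0\|Q\|+|\mu|\,\mathbb E|Q|=O\big(\varepsilon_0\lambda^{-9/4}\Lambda^{-3/2}\big)=O(K_1).
$$

For small $K_1$ this is less than one. By (5) and Lemma B.1, $\mathcal A_\varepsilon$ is convex for all $\varepsilon\le\varepsilon_1(\lambda)$. ∎

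### B.4 Proof of Theorem 3.2

*Convexity.* In case (a), take $\nu=0$. Then $\mathcal A_\varepsilon$ is convex by Appendix B.3.

In case (b), take $\nu=\lambda\eta/10$. Since $q\le\min\{1,e^{-t}/\nu\}$, we have $tq\le\log(1/\nu)$ for all $t$. Also $1+\log(1/\nu)<\log(30/(\lambda\eta))$. So $\mathcal A_\varepsilon$ is convex by Proposition B.2 with $\lambda_0=\lambda$. By (1), the change of loss moves each retrained model by at most $\nu/\lambda=\eta/10$.

*Reduction.* Consider

$$\widehat\Gamma=\min_{a\in\mathcal A_\varepsilon}\ \max_j\ \mathbb E[a\,z^\top z'_j]/\lambda .$$

At $a=\Psi^{-1}(u)$, the objective equals $\max_jz_j'^\top\beta(u)/\mathbb E\alpha$, and $0<\mathbb E\alpha\le1.1$. Hence $\Gamma\ge\eta$ implies $\widehat\Gamma\ge0.8\eta$, and $\Gamma\le-\eta$ implies $\widehat\Gamma\le-0.8\eta$. It suffices to compute $\widehat\Gamma$ within $\eta/2$. We apply Lemma A.1 in the first $m-1$ coordinates of $\Sigma$.

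*Inscribed ball.* Let $\Xi$ denote a sufficiently large bound of the form $m^{O(1)}e^{O(1/\lambda)}$. We have $s(a)\le1.1$, and for $s\le1.1$ all margins of $sa$ are at most $1.1/\lambda$ in absolute value. With (2), this shows that $\Psi$ is $\Xi$-Lipschitz and can be evaluated by bisection in polynomial time.

By (1), $\beta(u)$ is $(1.1/\lambda)$-Lipschitz in $u$. Since $r\ge\sigma(-1.1/\lambda)$, the inverse $\Psi^{-1}$ is also $\Xi$-Lipschitz, and the coordinates of $\Psi^{-1}(1)$ are at least $1/\Xi$. So $\mathcal A_\varepsilon$ contains a ball of radius $\varepsilon/\Xi$ around $\Psi^{-1}(1)$. One run of gradient descent computes this center to the required precision.

*Oracle.* Reject $a\notin\Sigma$. Otherwise compute $\|\Psi(a)-1\|$ within $\zeta'=\zeta/(2\Xi)$. If the result exceeds $\varepsilon+\zeta'$, then $a\notin\mathcal A_\varepsilon$. If it does not, moving $\Psi(a)$ toward $1$ by at most $2\zeta'$ reaches $\mathcal U_\varepsilon$, so $\operatorname{dist}(a,\mathcal A_\varepsilon)\le\zeta$.

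Since $\log\Xi$ is polynomially bounded, the whole computation takes polynomial time. ∎

## C Proofs of Theorems 3.1(b), 3.3 and 3.4

### C.1 A Coreset That Realizes a Cubic Polynomial

Here the loss is logistic, $\lambda$ is sufficiently small, and all constants in $O(\cdot)$ are absolute. Put

$$K_0=\sigma(-1)/2-1/32\approx0.103,\qquad T=\sqrt{K_0/\lambda}.$$

Choose integers $L\in[20\log(1/\lambda),21\log(1/\lambda)]$ and $h\in[1,T/(16L)]$, and put $M=8Lh$. Let $\bar g_1,\dots,\bar g_N\in\mathbb R^d$ have sum zero and norms at most $1/2$, where $dN\le1/\lambda$.

The coreset has $m=64LhdN$ instances in four groups. Within a group, the listed vectors $g_i$ occur equally often.

| Group | Fraction of instances | Nominal margin $t_i^0$ | $g_i$ |
|---|---|---|---|
| Anchors $A$ | $p_A=1/2$ | $1$ | $0$ |
| Drivers $D$ | $p_D=1/(32L)$ | $-L$ | $\pm e_j/2,\ j\le d$ |
| Far instances $F$ | $p_F=1/(8h)$ | $M$ | $0$ |
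| Probes $P$ | $p_P=1/2-p_D-p_F$ | $L$ | $\bar g_1,\dots,\bar g_N$ |

Note that $p_P\in[1/4,1/2]$ and $p_FM=L$. Define

$$\gamma=\frac{1-p_F+\sigma(1)/2+p_PL}{p_F(M+1)}\in(0,1].$$

Let $b_i=1/\sigma(-t_i^0)$ outside $F$, and $b_i=-\gamma/\sigma(-M)$ on $F$. With $\xi=\lambda^{20}e^{-M}/2$, the instances are

$$z_i=(t_i^0/T,\ g_i,\ \xi b_i)\in\mathbb R\times\mathbb R^d\times\mathbb R .$$

They satisfy $|\xi b_i|\le\lambda^{20}$ and $|z_i|\le0.8$. The last coordinate has almost no effect on training, but it records $\mathbb E[b\alpha]$.

Write a parameter as $\beta=(T(1+s),\theta,\beta_3)$, and consider the linear functional

$$G(\beta)=\frac\lambda\xi\beta_3-C_0(1+s),\qquad C_0=1-(1+\gamma)p_F .$$

Put $\rho=\lambda^{-1}\sqrt{p_D/(4d)}$. The vectors

$$\varphi_0=\frac{p_F-1_F}{\sqrt{p_F(1-p_F)}},\qquad\varphi_j=\frac{1_D\,g^\top e_j}{\lambda\rho}\quad(1\le j\le d)$$

have mean zero and are orthonormal with respect to $\mathbb E$. For $u=1+\delta\in\mathcal U_\varepsilon$, let

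$$y=\mathbb E[\delta\varphi_0],\qquad x_j=\mathbb E[\delta\varphi_j],\qquad\pi=(\varepsilon^2-|x|^2-y^2)^{1/2}.$$

Assume $\lambda^3\le\varepsilon\le\lambda^{3/2}$. Since $m\le2\lambda^{-3/2}$, we have $S^2\le m\varepsilon^2\le1$. Nonnegativity of the weights is then automatic, so every $(x,y)$ with $|x|^2+y^2\le\varepsilon^2$ is attained by $\delta=y\varphi_0+\sum_jx_j\varphi_j$.

**Lemma C.1.** *For every $u\in\mathcal U_\varepsilon$, the model $\beta(u)$ satisfies $s=O(L\varepsilon)$, $\theta=\rho x+O(\lambda^{19})$ and*

$$
G(\beta(u))=C_1y+\frac{p_P}N\sum_{k}\Big[\tfrac12(\rho\bar g_k^\top x)^2-\tfrac16(\rho\bar g_k^\top x)^3\Big]+O\Big(\frac{\pi\varepsilon}\lambda+\mathcal E\Big),
$$

*where $C_1=(1+\gamma)\sqrt{p_F(1-p_F)}\le h^{-1/2}$ and $\mathcal E=L^3\varepsilon^2\lambda^{-1/2}+\varepsilon^4\lambda^{-4}$.*

*Proof.* For a group $X$, put $u_X=\mathbb E[u1_X]=p_X+\delta_X$. Then $|\delta_X|\le\varepsilon$.

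*Location of the model.* Let $\beta^0=(T,0,0)$. We have $\mathbb E[t^0\sigma(-t^0)]=K_0+O(\lambda^{19})$, and $g$ has mean zero in each group. Hence $|\nabla P_1(\beta^0)|=O(\lambda^{19})$ and

$$|\nabla P_u(\beta^0)|\le0.8\varepsilon+O(\lambda^{19})\le\varepsilon .$$

By (1), $|\beta(u)-\beta^0|\le\varepsilon/\lambda\le1$. In particular, $|\theta|\le\varepsilon/\lambda$, $M|s|\le1$ and $|t_i-t_i^0|\le1$. Moreover,

$$t_i=t_i^0(1+s)+g_i^\top\theta+O(\lambda^{20}).$$

So $\sigma(-t_i)$ is $1-O(\lambda^{20})$ on $D$ and $O(\lambda^{20})$ on $P\cup F$.

The middle block of the stationarity equation now reads $\lambda\theta=\mathbb E[1_D\delta g]+O(\lambda^{20})$. This is the claim for $\theta$. The first coordinate, multiplied by $T$, reads

$$K_0(1+s)=u_A\sigma(-1-s)-Lu_D+O(\lambda^{19}).$$

Subtracting $K_0=p_A\sigma(-1)-Lp_D$ gives

$$K_0s+u_A[\sigma(-1)-\sigma(-1-s)]=\sigma(-1)\delta_A-L\delta_D+O(\lambda^{19}).$$

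Both terms on the left have the sign of $s$, so $s=O(L\varepsilon)$.

*Expansion of $G$.* The last coordinate gives $\lambda\beta_3/\xi=\mathbb E[b\alpha]$, where $\alpha=u\sigma(-t)$. We expand this mean group by group.

Since $\frac{d}{dt}\log\sigma(-t)=-\sigma(t)$, the anchors contribute $u_A-\frac12\sigma(1)s+O(L^2\varepsilon^2)$. The drivers contribute $u_D+O(\lambda^{20})$. The far instances contribute

$$-\gamma u_Fe^{-Ms}+O(\lambda^{20})=-\gamma u_F+\gamma p_FMs+O(p_FM^2s^2+\varepsilon M|s|+\lambda^{20}).$$

This error is $O(\mathcal E)$, because $p_FM=L$ and $M\le\lambda^{-1/2}$.

The probes contribute $e^{-Ls}\,\mathbb E[1_Pu\,e^{-g^\top\theta}]+O(\lambda^{20})$. Since $\mathbb E[1_Pg]=0$, Taylor's formula gives

$$
\mathbb E[1_Pu\,e^{-g^\top\theta}]=u_P-\mathbb E[1_P\delta\,g^\top\theta]+W+O(\varepsilon|\theta|^2+|\theta|^4),
$$

where $W=\mathbb E\big[1_P\big(\frac12(g^\top\theta)^2-\frac16(g^\top\theta)^3\big)\big]$. The vector $1_Pg^\top\theta$ is orthogonal to $\varphi_0,\dots,\varphi_d$. So the second term is at most $\pi|\theta|$ in absolute value.

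We have $e^{-Ls}=1-Ls+O(L^4\varepsilon^2)$ and $\varepsilon|\theta|^2\le\varepsilon^2\lambda^{-1/2}$. The contribution of the probes is therefore

$$u_P-p_PLs+W+O(\pi\varepsilon/\lambda+\mathcal E).$$

Finally, $u_A+u_D+u_P=1-p_F-\delta_F$, and the choice of $\gamma$ gives $\gamma p_FM-\frac12\sigma(1)-p_PL=C_0$. Summing the four groups,

$$\mathbb E[b\alpha]=C_0(1+s)-(1+\gamma)\delta_F+W+O(\pi\varepsilon/\lambda+\mathcal E).$$

Here $-(1+\gamma)\delta_F=C_1y$, and replacing $\theta$ by $\rho x$ in $W$ costs $O(\lambda^{19})=O(\mathcal E)$. ∎

### C.2 Proof of Theorem 3.1(b)

Take $d=1$, $N=2$, $\bar g_k=\pm1/2$ and $h=\lfloor T/(16L)\rfloor$. The error in Lemma C.1 is $O(\varepsilon^2/\lambda)$. Hence, uniformly in $u$ and $\varepsilon$ as $\lambda\to0$,

$$G(\beta(u))=C_1y+C_2x^2+o(C_2\varepsilon^2),\qquad C_2=p_P\rho^2/8=\Theta\big(1/(\lambda^2L)\big).$$

Also $C_1=O(\lambda^{1/4}L^{1/2})$. For large $K_2$, the hypothesis on $\varepsilon$ therefore implies $\varepsilon\ge2C_1/C_2$.

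The reflection $\theta\mapsto-\theta$ preserves the coreset and exchanges the two weight vectors $1\pm\varepsilon\varphi_1$. The midpoint $\bar\beta$ of their models thus has $\theta=0$, first coordinate $(1+o(1))T$, and $G(\bar\beta)=(1+o(1))C_2\varepsilon^2$.

Suppose that $\bar\beta=c\,\beta(u)$ for some $c\ge0$ and $u\in\mathcal U_\varepsilon$. The first coordinate gives $c=1+o(1)$, and the second gives $\rho x=O(\lambda^{19})$. Consequently

$$G(\bar\beta)\le(1+o(1))C_1\varepsilon+o(C_2\varepsilon^2)\le(\tfrac12+o(1))C_2\varepsilon^2,$$

a contradiction. So $\bar\beta\notin\mathcal C_\varepsilon$. ∎

### C.3 Proof of Theorem 3.3

We reduce from CLIQUE. Take a graph with at least one edge, and let $d$ be its number of vertices plus edges. Let the target clique size be $k$, with $3\le k\le d$. We may assume that $d$ is large.

*Probes.* For each edge $l=\{i,j\}$, take the four vectors $\frac14(\pm e_i\pm e_j\pm e_l)$ whose signs have product $-1$. If a coordinate $v$ lies in $n_v$ of these triples, add $2(d-n_v)$ copies of each of $\pm e_v/4$. The resulting $N\le8d^2$ vectors have norms at most $1/2$ and sum zero. Expanding the powers gives

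$$\sum_{n=1}^N(\bar g_n^\top x)^2=\tfrac d4|x|^2,\qquad\sum_{n=1}^N(\bar g_n^\top x)^3=-\tfrac38f(x),$$

with $f$ as in Lemma A.2. Lemma C.1 becomes

$$
G(\beta(u))=C_1y+C_2|x|^2+C_3f(x)+O\Big(\frac{\pi\varepsilon}\lambda+\mathcal E\Big),\qquad C_2=\frac{p_P\rho^2d}{8N},\quad C_3=\frac{p_P\rho^3}{16N}.\tag{8}
$$

*Parameters.* Let $\lambda=d^{-B}$ for a large integer constant $B=B(\kappa)$.

- For (a), take an integer $h\in[T/(32L),T/(16L)]$ and a rational $\varepsilon\in[\frac12\lambda^{9/4-\kappa},\lambda^{9/4-\kappa}]$.
- For (b), take $h=1$ and a rational $\varepsilon\in[\frac12\lambda^{2-\kappa},\lambda^{2-\kappa}]$.

Let $\widetilde O$ hide fixed powers of $dL$. Then $1/C_2=\widetilde O(\lambda^2)$ and $1/C_3=\widetilde O(\lambda^3)$. Put $y_0=C_1/(2C_2)$. In both cases,

$$
\frac{y_0}\varepsilon=\widetilde O(\lambda^\kappa),\qquad\frac{\mathcal E+\varepsilon^2/(\lambda^2C_2)}{C_3\varepsilon^3}=\widetilde O\Big(\frac{\lambda^{5/2}}\varepsilon+\frac\varepsilon\lambda\Big)=\widetilde O(\lambda^{1/4}).\tag{9}
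$$

Choose $B$ so that both ratios are $o(d^{-2})$.

*The maximum of $G$.* For an upper bound, substitute $|x|^2=\varepsilon^2-y^2-\pi^2$ in (8). We have $f(x)\le f_\omega\varepsilon^3$, and completing squares gives

$$C_1y-C_2y^2\le C_2y_0^2,\qquad O(\pi\varepsilon/\lambda)-C_2\pi^2\le O\big(\varepsilon^2/(\lambda^2C_2)\big).$$

For a lower bound, take $y=y_0$ and let $x$ maximize $f$ on the sphere $|x|^2=\varepsilon^2-y_0^2$, so that $\pi=0$. By (9), the two bounds give

$$\max_{u\in\mathcal U_\varepsilon}G(\beta(u))=C_2(\varepsilon^2+y_0^2)+C_3\varepsilon^3\big(f_\omega+o(d^{-2})\big).$$

*The validation instance.* Define

$$G_0=C_2(\varepsilon^2+y_0^2)+C_3\varepsilon^3\frac{f_k+f_{k-1}}2,\qquad z'=\Big(\frac{\xi(C_0+G_0)}{2\lambda T},\ 0,\ -\frac12\Big).$$

Then $|z'|\le0.8$ and

$$z'^\top\beta=\frac\xi{2\lambda}\big(G_0-G(\beta)+G_0s\big).$$

The last term satisfies $G_0s=O(L\varepsilon^3/\lambda^2)=O(\mathcal E)$. Also $f_k-f_{k-1}\ge1/(8d^2)$. Choose a rational $\eta$ between $\frac1{200}$ and $\frac1{100}$ times $\xi C_3\varepsilon^3/(\lambda d^2)$. Then $\Gamma\le-2\eta$ if $\omega\ge k$, and $\Gamma\ge2\eta$ otherwise.

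We have $\log(1/\eta)=O(M)$, which is polynomial in $d$. In case (b), $M=8L$, so $\eta\ge\lambda^{O(1)}$.

*Rounding.* Move each $z_i$ and $z'$ by at most $\zeta=\eta\lambda^2/3$ to a rational vector. Since $|\beta(u)|\le1/\lambda$, the gradient at $\beta(u)$ changes by at most $2\zeta/\lambda$. By (1), every validation margin changes by at most $3\zeta/\lambda^2=\eta$. The rounded instance can be constructed in polynomial time and has the same answer. ∎

### C.4 Proof of Theorem 3.4

We reduce from MAX-CUT. Take a graph with $N$ vertices and $d\ge1$ edges, and let $g_1,\dots,g_N\in\mathbb R^d$ be the rows of a signed incidence matrix. We use the standard identity

$$\max_{|\theta|\le1}\sum_v|g_v^\top\theta|=\max_{\varsigma\in\{\pm1\}^N}\Big|\sum_v\varsigma_vg_v\Big|=2\sqrt{\mathrm{maxcut}}.\tag{10}$$

Let $m=4(d+N)$ and $\xi=\lambda/m^2$. The coreset lies in $\mathbb R\times\mathbb R^d\times\mathbb R^{2N}$ and consists of:

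- $m/2$ anchors $(1/2,0,0)$;
- $2d$ drivers $(0,\pm\xi e_j,0)$;
- $2N$ probes $(1/2,\pm\xi g_v,e_{v\pm}/2)$.

Let $0<\varepsilon\le1/(2\sqrt m)$, so that all $u_i\ge1/2$. From the weights $u_{j\pm}$ of the drivers, define

$$
\theta_j^0=\frac{\xi(u_{j+}-u_{j-})}{\lambda m},\qquad\theta=\Big(I+4\xi^2\sum_vg_vg_v^\top\Big)^{-1}\theta^0,\qquad\gamma_{v\pm}=2\xi\max\{0,\mp g_v^\top\theta\}.
$$

As $u$ ranges over $\mathcal U_\varepsilon$, the vector $\theta^0$ fills the ball of radius $\rho=\sqrt{2m}\,\varepsilon/m^3\le m^{-3}$. Moreover, $|\theta-\theta^0|=O(\rho/m^3)$.

*The retrained model.* We claim that $\beta(u)=(2,\theta,\gamma)$. It suffices to find multipliers $\alpha_i\in[0,u_i]$ with $\lambda\beta=\mathbb E[\alpha z]$, equal to $u_i$ at margins below $1$ and to $0$ at margins above $1$.

- Drivers have margin below $1$. Take $\alpha_i=u_i$.
- Probes have margin at least $1$, with equality when $\gamma_{v\pm}>0$. Take $\alpha_{v\pm}=2m\lambda\gamma_{v\pm}\le1/2$.
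- Anchors have margin $1$. Take $\alpha_i=8\lambda-4\lambda\sum_{v,\pm}\gamma_{v\pm}\in[0,1/2]$.

The first and last blocks of $\lambda\beta=\mathbb E[\alpha z]$ hold by substitution. The middle block reads $\theta=\theta^0-4\xi^2\sum_v(g_v^\top\theta)g_v$, which is the definition of $\theta$. This proves the claim. By (10),

$$\max_{u\in\mathcal U_\varepsilon}\sum_{v,\pm}\gamma_{v\pm}=4\xi\rho\sqrt{\mathrm{maxcut}}\,\big(1+O(m^{-3})\big).\tag{11}$$

*Nonconvexity.* Let $u$ attain this maximum. The midpoint of $\beta(u)$ and $\beta(2-u)$ has $\theta=0$ and $\gamma\ne0$. On $\mathcal C_\varepsilon$, however, $\theta=0$ forces $\gamma=0$. This holds for arbitrarily small $\varepsilon$, so $\varepsilon^*(\lambda)=0$.

*Hardness.* Let $\varepsilon=m^{-D}$. For a target cut size $1\le k\le d$, take

$$z'=\frac1m\big(2\xi\rho\sqrt{k-1/2},\ 0,\ -\mathbf 1\big).$$

By (11), $\Gamma<0$ exactly when $\mathrm{maxcut}\ge k$, and $|\Gamma|=\Omega(\xi\rho m^{-3/2})\ge m^{-O(D)}$. Rounding the first coordinate of $z'$ within a small fraction of this gap completes the reduction. ∎
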